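\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\F}{\mathbb F_q}
\newcommand{\C}{\mathscr C}
\newcommand{\BDS}{B^{\text{D,S}}}
\newcommand{\BS}{B^{\text{S}}}
\newcommand{\del}[1]{_{[n]\backslash #1}}

\begin{document}

\title{A Square-Root Law for Affine Codes Correcting Few Deletions and Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine codes, that is, cosets of linear codes over $\F$, include all codes built from linear parity checks, fixed markers and additive scrambling. We study their redundancy on the channel with $t\geq1$ deletions and $s$ substitutions. For $q=2$, and for every $q$ when $t=1$, we prove that the optimal redundancy at length $n$ is $(2+o(1))\sqrt{(2t+2s-1)n}$, provided that $t^6(t+s)=o(n)$. For all parameters, it is $\sqrt{(t+s)n}$ up to a factor $O(\sqrt{\log 2t})$. Unrestricted codes correct a fixed number of errors with redundancy $O(\log n)$, so this gives an exponential separation and answers a question of Cheng, Guruswami, Haeupler and Li. We also determine the effect of $N$ distinct reads on the single-deletion single-substitution channel. For fixed $q$, the optimal affine redundancy is asymptotic to $2\sqrt{3n}$ for $N\leq2$, to $2\sqrt{2n}$ for $3\leq N\leq q+4$, and to $2\sqrt n$ for $q+5\leq N\leq(q-1)(n-1)+5$. With one more read it drops to $O(\log n)$.
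\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a codeword is read several times, that every read suffers deletions and substitutions, and that the decoder must recover the codeword from any $N$ distinct reads. This is the sequence reconstruction problem of Levenshtein \cite{Lev01}, now studied mainly because of DNA data storage. Recovery is possible exactly when the error balls of any two distinct codewords share fewer than $N$ sequences, and $N=1$ is classical error correction. The basic design question is how much redundancy a given $N$ requires \cite{CKNY}.

Song, Cai and Quek \cite{SCQ25} considered one deletion and one substitution. They showed that two sufficiently long $q$-ary sequences at Hamming distance at least $2$ have at most $2qn-3q-2$ common outputs (one fewer if $q=2$). A single parity check therefore suffices with about $2qn$ reads. They asked for codes that need only a constant number of reads, and for extensions to more substitutions; two substitutions are treated in \cite{SCQ26}. Li, Sun and Ge \cite{LSG25,LSG26} constructed binary codes with constantly many reads, for example with $\log n+3$ redundant bits for $N=14$. For $N=1$ and any fixed number $k\geq2$ of edits, En Gad \cite{EnGad} proved that redundancy $(2k-1)\log_q n+O(\log\log n)$ suffices. Unlike the parity-check code of \cite{SCQ25}, these constructions use integer checksums or nonlinear statistics of the codeword.

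It is natural to ask what can be done with parity checks alone, since these are the codes used against substitutions in practice. Abdel-Ghaffar, Ferreira and Cheng \cite{AFC} proved that a linear code correcting one deletion has rate at most $1/2$. This bound does not apply to cosets of linear codes, which are called affine codes. For instance, the method of Sellers \cite{Sellers}, which combines fixed markers with a burst-correcting code, corrects one deletion with redundancy $O(\sqrt n)$. Cheng, Guruswami, Haeupler and Li \cite{CGHL} constructed binary affine codes of rate $1-\epsilon$ that correct an $\Omega(\epsilon^3)$ fraction of insertions and deletions. They asked whether there is any separation between affine and unrestricted codes \cite[Section 10]{CGHL}. We know of no published lower bound on the redundancy of such affine codes other than those valid for all codes.

In this work, we show that affine codes obey a square-root law. Let $t\geq1$ and $k=t+s$.
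\begin{itemize}
\item If $q=2$ or $t=1$, and $t^6k=o(n)$, the optimal redundancy for $t$ deletions and $s$ substitutions is $(2+o(1))\sqrt{(2k-1)n}$. For one deletion this is $(2+o(1))\sqrt n$, against $\log n+O(1)$ for binary Varshamov--Tenengolts codes \cite{Lev66}.
\item For all parameters, the optimal redundancy lies between $\frac13\sqrt{kn}$ and $O(\sqrt{kn\log 2t})$. The leading constant can depend on the field: two deletions cost asymptotically $2\sqrt{3n}$ symbols if $q=2$, and $2\sqrt{2n}$ symbols if $q\geq3$.
\item For one deletion and fixed $q$ and $s$, the redundancy stays of order $\sqrt n$ as long as $N$ is at most the size of a Hamming ball of radius $s$. For the channel of \cite{SCQ25}, we find the exact values of $N$ at which the coefficient of $\sqrt n$ changes.
\end{itemize}

The lower bounds come from a conflict between local and global parity checks. If an interval supports few checks, some codeword nearly coincides with a shift of itself on that interval. If the interval also supports enough differences of codewords, this codeword can be perturbed into a confusable pair. The constructions follow the outline of Sellers, but full markers are too costly for the sharp constant. We replace almost all of them by single parity checks, each of which detects every shift of size at most $t$. The analysis of multiple reads uses the description of intersections of error balls given in \cite{SCQ25}.

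Section II states the results and some elementary facts. Section III develops the tools, Section IV proves the theorems, and Section V lists what remains open.

\section{Problem description and main results}

Let $q$ be a prime power, $[m,n]=\{m,\ldots,n\}$ and $[n]=[1,n]$. Logarithms without a subscript are to base $2$. For $\bm x\in\F^n$ and $I\subseteq[n]$, we write $x_I$ for the restriction of $\bm x$ to $I$, so $x\del{j}$ is the result of deleting $x_j$. As in \cite{SCQ25}, $\BDS_{t,s}(\bm x)$ is the set of sequences obtained from $\bm x$ by exactly $t$ deletions and at most $s$ substitutions, where $t+s<n$. We put $\BS_s=\BDS_{0,s}$, and $B(\bm x,\bm x')=B(\bm x)\cap B(\bm x')$ for either kind of ball. The size of a Hamming ball of radius $j$ in $\F^{n-1}$ is denoted by $V_j$. In particular, $V_1=(q-1)(n-1)+1$.

An \emph{affine code} is a coset $\C$ of a linear subspace $\C_0\subseteq\F^n$. Its \emph{redundancy} is $r=n-\dim\C_0$. Let $\rho_q(n;t,s;N)$ be the least redundancy of an affine code in which $|\BDS_{t,s}(\bm x,\bm x')|<N$ for all distinct codewords $\bm x,\bm x'$. We omit $N$ when it equals $1$. Throughout, $t\geq1$, $s\geq0$ and $k=t+s$. The implied constants in the first two theorems are absolute.

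\begin{thm}\label{thm-sharp}
Suppose $n\geq32t^6k$, and let $\epsilon=(t^6k/n)^{1/4}$. If $q=2$ or $t=1$, then
$$2\sqrt{(2k-1)n}-3(2k-1)\leq\rho_q(n;t,s)\leq\big(2+O(\epsilon)\big)\sqrt{(2k-1)n}.$$
The upper bound holds for every $q$.
\end{thm}

\begin{thm}\label{thm-general}
For every $q$ and every $n>k$,
$$\max\Big\{2\sqrt{(t+2s)n}-3(t+2s),\ \tfrac13\sqrt{kn}\Big\}\leq\rho_q(n;t,s)\leq O\big(\sqrt{kn\log 2t}\big).$$
Moreover, if $q\geq3$, then $\rho_q(n;2,0)=2\sqrt{2n}+O(n^{1/4})$.
\end{thm}

\begin{thm}\label{thm-reads}
For fixed $q$ and $n\to\infty$,
$$\rho_q(n;1,1;N)=\begin{cases}
2\sqrt{3n}+O(n^{1/4}),&1\leq N\leq2,\\
2\sqrt{2n}+O(n^{1/4}),&3\leq N\leq q+4,\\
2\sqrt{n}+O(n^{1/4}),&q+5\leq N\leq V_1+4,\\
O(\log n),&N\geq V_1+5.
\end{cases}$$
\end{thm}

\begin{thm}\label{thm-reads-s}
Fix $q$ and $s\geq1$. There is a constant $c$ such that, for $0\leq e\leq s-1$ and $n\to\infty$,
$$\rho_q(n;1,s;N)=\begin{cases}
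2\sqrt{(2e+1)n}+O(n^{1/4}),&cn^{s-e-1}\leq N\leq V_{s-e},\\
O(\log n),&N\geq V_s+cn^{s-1}.
\end{cases}$$
\end{thm}

\begin{rem}
Theorem \ref{thm-sharp} allows $t=1$ and $s=\lfloor\sigma n\rfloor$ for a small constant $\sigma>0$. For large $n$, the redundancy per symbol is then $2\sqrt{2\sigma}\,(1+O(\sigma^{1/4}))$. Without the deletion it is $O(\sigma\log(1/\sigma))$, by the Gilbert--Varshamov bound. Thus a single deletion lowers the asymptotic rate of affine codes.
\end{rem}

\subsection{Facts from linear algebra}

Let $H=\C_0^\perp$, so that $\dim H=r$. For a subspace $L\subseteq\F^n$, let $L(I)$ be the subspace of vectors of $L$ supported in $I$. By duality, the projection of $\C_0$ on $I$ has codimension $\dim H(I)$ in $\F^I$, and
\begin{equation}\label{eq-dual}
\dim\C_0(I)=|I|-r+\dim H([n]\backslash I).
\end{equation}
By Gaussian elimination, an affine subspace of codimension $m$ contains a vector of Hamming weight at most $m$.

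To \emph{impose} linear checks on an affine code means to keep the codewords on which these linear forms take the same values as on one chosen codeword. Differences of the remaining codewords then \emph{satisfy} the checks, that is, the forms vanish on them. The following is the usual Varshamov argument.

\begin{lem}\label{lem-GV}
Given at most $2^\lambda$ subspaces of dimension at most $m$, there are $m+\lambda$ linear checks that no nonzero vector of these subspaces satisfies.
\end{lem}
\begin{IEEEproof}
There are fewer than $2^\lambda q^m$ such vectors, and each satisfies $m+\lambda$ random checks with probability $q^{-m-\lambda}$.
\end{IEEEproof}

In a construction we may round $n$ upwards. Indeed, if $\bm v$ is a suffix of a codeword of $\C$, then $\{\bm x:\bm x\bm v\in\C\}$ is affine, and neither its redundancy nor its largest intersection of error balls exceeds that of $\C$.

\subsection{Some useful observations}

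An \emph{alignment} of $\bm x,\bm x'\in\F^n$ is a list $M$ of pairs $(i,i')\in[n]^2$ that is strictly increasing in both coordinates. A position of $\bm x$ (resp. $\bm x'$) is \emph{unmatched} if it is not a first (resp. second) coordinate. A pair is \emph{mismatched} if $x_i\neq x'_{i'}$. Two Hamming balls of radius $s$ meet exactly when their centers are at distance at most $2s$, which gives our first observation.

\textbf{Observation 1}: $\BDS_{t,s}(\bm x,\bm x')\neq\emptyset$ if and only if some alignment has at most $t$ unmatched positions in each sequence and at most $2s$ mismatched pairs.

Unmatched positions and mismatched pairs are called \emph{events}. An unmatched position is located at that position, and a mismatched pair at its first coordinate. We call $\bm x,\bm x'$ \emph{close} if they have an alignment with at most $t$ unmatched positions in each sequence and at most $2k$ events. Sequences with intersecting balls are close.

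Fix such an alignment, and let $E$ be the set of locations of its events. Let $U(i)$ and $U'(i)$ count the unmatched positions of $\bm x$ and of $\bm x'$ in $[i]$, and put $\Delta(i)=U'(i)-U(i)$. A matched position $a$ of $\bm x$ is paired with a matched position $b$ of $\bm x'$ if and only if
\begin{equation}\label{eq-rank}
a-U(a)=b-U'(b).
\end{equation}
The maximal intervals of $[n]\backslash E$ are called \emph{pieces}. On a piece, $\Delta$ has a constant value $j\in[-t,t]$, called its \emph{offset}. The piece is \emph{shifted} if $j\neq0$. A piece containing $1$ or $n$ is not shifted. From \eqref{eq-rank} we obtain the following.

\textbf{Observation 2}: If $i$ and $i+j$ lie in a piece of offset $j$, then $x_i=x'_{i+j}$. There are at most $2k-1$ shifted pieces, and $\bm x'-\bm x$ is supported in the union $X$ of $E$ and the shifted pieces. If $2k\leq n$, the number of possible sets $X$ is at most $4^k\sum_{i\leq2k}\binom ni\leq2^\lambda$, where from now on
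$$\lambda\triangleq\lceil2k\log(3n/k)\rceil.$$

\section{Methodology}

\subsection{Finding confusable codewords}

In this subsection, $\C$ is any affine code of redundancy $r$. We first find an interval that supports few checks and many differences of codewords.

\begin{lem}\label{lem-window}
Let $J\subseteq[n]$ be an interval and let $D,\kappa$ be positive integers. If $r<2\sqrt{D|J|}-2D-\kappa$, then some interval $I\subseteq J$ satisfies $\dim H(I)\leq D-1$ and $\dim\C_0(I)\geq\kappa$.
\end{lem}
\begin{IEEEproof}
Cut $J$ from left to right into intervals $I_1,\ldots,I_m$, each as short as possible subject to $\dim H(I_b)\geq D$, and a possibly empty remainder $I_{m+1}$ with $\dim H(I_{m+1})<D$. Let $I$ be $I_{m+1}$, or one of the other intervals with its last position removed. Then $\dim H(I)\leq D-1$. The complement of $I$ contains at least $m-1$ of $I_1,\ldots,I_m$, so $\dim H([n]\backslash I)\geq(m-1)D$.

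If the conclusion fails, \eqref{eq-dual} gives $|I_b|\leq r+\kappa-(m-1)D$ for all $b\leq m+1$. Hence
$$D|J|\leq(m+1)D\,\big(r+\kappa+2D-(m+1)D\big)\leq\tfrac14(r+\kappa+2D)^2,$$
contrary to the assumption.
\end{IEEEproof}

A \emph{forward alignment} on $I$ is an alignment $M\subseteq I\times I$ in which $i>i'$ for every pair $(i,i')$. The next lemma aligns a codeword with itself in this way.

\begin{lem}\label{lem-self}
Let $I$ be a nonempty interval.
\begin{itemize}
\item[1)] Some $\bm y\in\C$ has at most $\dim H(I)$ indices $i$ with $i,i+1\in I$ and $y_i\neq y_{i+1}$.
\item[2)] Suppose that $\dim H(I)\leq t+2s-1$, or that $q=2$ and $\dim H(I)\leq2k-2$. Then there are $\bm y\in\C$ and a forward alignment $M$ on $I$ such that $|M|\geq|I|-t$ and $y_i\neq y_{i'}$ for at most $2s$ pairs $(i,i')\in M$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Relabel $I$ as $[m]$. The projection of $\C$ on $I$ has codimension $\dim H(I)$. Write it in the coordinates $y_1,y_2-y_1,\ldots,y_m-y_{m-1}$ and take a vector of weight at most $\dim H(I)$. This proves 1).

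In the first case of 2), use this $\bm y$ and the pairs $(i+1,i)$ for $i\in[m-1]$. At most $t+2s-1$ of them are mismatched, and we discard up to $t-1$ of those.

In the second case we may assume $t\geq2$, since the two bounds agree for $t=1$. Put $w_i=y_i+y_{i+1}$ for $i\in[m-1]$, and $w_0=w_m=0$. The linear map $y_I\mapsto(w_{i-1}+w_i)_{i\in[m]}$ sends $\mathbb F_2^m$ onto the even-weight vectors. The image of the projection of $\C$ therefore has codimension at most $2k-1$ in $\mathbb F_2^m$. It contains a vector of weight at most $2k-1$, and this weight is even. So for some $\bm y\in\C$, the sequence $\bm w$ has at most $k-1=(t-1)+s$ runs of ones.

Call these runs \emph{zones}. If there are more than $t-1$ zones, merge the first few, together with the zeros between them, so that $t-1$ zones remain. At most $s+1$ runs are merged. Hence at most $2s$ indices $i$ have $w_i\neq w_{i+1}$ with $i$ and $i+1$ in the same zone.

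For $i\in[m-1]$, put $(i+1,i)$ in $M$ if $i$ lies in no zone, and put $(i+2,i)$ in $M$ if $i$ lies in a zone and is not its last element. Both coordinates increase strictly, and $|M|\geq(m-1)-(t-1)$. A pair of the first kind is never mismatched, as $w_i=0$. A pair of the second kind is mismatched only if $w_i\neq w_{i+1}$.
\end{IEEEproof}

\begin{exam}
For $y_I=00101111$, the only zone is $[2,4]$. The resulting alignment says that deleting positions $1,3$ or positions $4,8$ gives the same sequence $001111$. One additional deletion has absorbed three changes of symbol.
\end{exam}

A self-alignment can be lifted to a pair of distinct codewords.

\begin{lem}\label{lem-lift}
Let $\bm y\in\C$ and let $M$ be a forward alignment on $I$. There is a subspace $L\subseteq\C_0(I)$ of dimension at least $\dim\C_0(I)-\dim H(I)$ with the following property. For each $\bm u\in L$ there are $\bm x,\bm x'\in\C$ such that $\bm x'-\bm x=\bm u$ and
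$$x_i-x'_{i'}=y_i-y_{i'}\quad\text{for all }(i,i')\in M.$$
\end{lem}
\begin{IEEEproof}
Define a linear map $\psi:\C_0(I)\to\F^I$ from left to right. Set $\psi(\bm u)_i=\psi(\bm u)_{i'}+u_{i'}$ if $(i,i')\in M$, and $\psi(\bm u)_i=0$ if $i$ is not a first coordinate. Let $L$ be the preimage of the projection of $\C_0$ on $I$. Its codimension is at most $\dim H(I)$. For $\bm u\in L$, choose $\bm v\in\C_0$ with $v_I=\psi(\bm u)$, and take $\bm x=\bm y+\bm v$ and $\bm x'=\bm x+\bm u$.
\end{IEEEproof}

\subsection{Detecting a shift with one check}

Let $G\geq t+1$ divide $n$, and cut $[n]$ into \emph{blocks} of length $G$. Let $K$ be a positive integer. A sequence is \emph{marked} if every $K$th block ends with the marker $10^t$. We will take $K$ large, so that these markers cost little. They only serve to make the following lemma available.

\begin{lem}\label{lem-protect}
Suppose $2k\leq n$, and let $\pi:\F^G\to\F^\ell$ be linear. There are $2k(K+2)\ell+\lambda$ linear checks with the following property. If $\bm x,\bm x'$ are marked and close, and $\bm u=\bm x'-\bm x$ satisfies the checks, then $\pi(u_A)=\bm0$ for every block $A$.
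\end{lem}
\begin{IEEEproof}
A shifted piece cannot contain a marker. Otherwise, by Observation 2, the $1$ of the marker in one sequence would equal a $0$ of the marker in the other. So a shifted piece meets at most $K+1$ blocks, and $X$ meets at most $2k(K+2)$ blocks. The vector $(\pi(u_A))_A$ therefore lies in one of at most $2^\lambda$ coordinate subspaces of dimension at most $2k(K+2)\ell$. Apply Lemma \ref{lem-GV} to this vector.
\end{IEEEproof}

Write
$$g(z)=\prod_{j=1}^t(z^j-1)=\sum_{a=0}^{\ell-1}g_az^a,\qquad\ell=\frac{t(t+1)}2+1.$$
A \emph{probe} on the \emph{window} $W=[p,p+\ell-1]$ is the single affine constraint
\begin{equation}\label{eq-probe}
\sum_{a=0}^{\ell-1}g_ax_{p+a}=1.
\end{equation}

\begin{lem}\label{lem-probe}
Let $\bm x,\bm x'$ be close. If $\bm x$ satisfies \eqref{eq-probe} and $x_W=x'_W$, then no shifted piece contains $W$.
\end{lem}
\begin{IEEEproof}
Otherwise, Observation 2 shows that $x_W$ has a period $j\in[t]$. Write $g(z)=(z^j-1)\sum_ah_az^a$. The left side of \eqref{eq-probe} is then $\sum_ah_a(x_{p+a+j}-x_{p+a})=0$, a contradiction.
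\end{IEEEproof}

\subsection{Counting common reads}

In this subsection $t=1$, and $q$ and $s\geq1$ are fixed. Call $(x\del{j},x'\del{j'})$ a \emph{near pair} if its members are at Hamming distance at most $2s$. Then $\BDS_{1,s}(\bm x,\bm x')$ is the union of $\BS_s(\bm z,\bm z')$ over all near pairs $(\bm z,\bm z')$. Following \cite{SCQ25}, let
$$S=\{i:x_i\neq x'_i\}=\{i_1<\cdots<i_d\},\qquad T=\{i\geq2:x_i\neq x'_{i-1}\}.$$
For $j\leq j'$, comparing coordinates gives \cite[Observation 2]{SCQ25}
\begin{equation}\label{eq-dist}
d_{\text H}(x\del{j},x'\del{j'})=|S\cap[1,j-1]|+|T\cap[j+1,j']|+|S\cap[j'+1,n]|.
\end{equation}

Call $\bm u\in\F^n$ \emph{rough} if $u_i+u_{i+1}\neq0$ for more than $12s+2$ indices $i$. The other vectors lie in $n^{O(1)}$ subspaces of bounded dimension. By Lemma \ref{lem-GV}, $O(\log n)$ checks make all nonzero differences of codewords rough.

Suppose $\bm u=\bm x'-\bm x$ is rough. Then $d\geq6s+2$, and we put
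$$a=i_{2s+1},\qquad b=i_{d-2s}.$$
By \eqref{eq-dist}, a near pair with $j\leq j'$ has $j\leq a$ and $j'\geq b$, and it forces $x_{i+1}=x'_i$ for all but $2s$ indices $i\in[a,b-1]$. A near pair with $j\geq j'$ likewise forces $x'_{i+1}=x_i$ for all but $2s$ of them. If both kinds existed, then $u_i+u_{i+1}$ would be nonzero for at most $4s$ indices in $[a,b-1]$, and for at most $4s+1$ indices on each side. This contradicts roughness. So, after exchanging $\bm x$ and $\bm x'$ if necessary, all near pairs have $j\leq a<b\leq j'$. With this convention, let $\mu=|T\cap[a+1,b]|$.

\begin{lem}\label{lem-count}
Suppose $\bm x'-\bm x$ is rough and $n$ is large. Let $\nu=|\BDS_{1,s}(\bm x,\bm x')|$.
\begin{itemize}
\item[1)] We have $\nu\leq V_s+O(n^{s-1})$. If $\mu\geq2e+1$ with $0\leq e<s$, then $\nu=O(n^{s-e-1})$.
\item[2)] Let $s=1$. Then $\nu\leq2$ if $\mu\geq2$, $\nu\leq q+4$ if $\mu=1$, and $\nu\leq V_1+4$ if $\mu=0$.
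\end{itemize}
\end{lem}
\begin{IEEEproof}
For $j\leq a$ and $j'\geq b$, the distance in \eqref{eq-dist} is $f(j)+\mu+f'(j')$, where
\begin{align*}
f(j)&=|S\cap[1,j-1]|+|T\cap[j+1,a]|,\\
f'(j')&=|T\cap[b+1,j']|+|S\cap[j'+1,n]|.
\end{align*}
If $j_1<j_2$ give the same two summands of $f$, then $x_i=x'_i=x_{i+1}$ for $i\in[j_1,j_2-1]$, so $x\del{j_1}=x\del{j_2}$ (compare \cite[Lemma 1]{SCQ25}). Thus at most $m+1$ distinct sequences $x\del{j}$ have $f(j)=m$. The same holds for $f'$. In particular, there are $O(1)$ near pairs, each has distance at least $\mu$, and at most one has distance $0$.

1) Suppose $\bm z,\bm z'$ are at distance $m\leq2s$. An element of $\BS_s(\bm z,\bm z')$ differs from them in at most $s-\lceil m/2\rceil$ of the positions where they agree. Hence $|\BS_s(\bm z,\bm z')|=O(n^{s-\lceil m/2\rceil})$, and 1) follows.

2) A near pair at distance $0$, $1$ or $2$ contributes $V_1$, $q$ or $2$ sequences, respectively. Let $\bm z$ and $\bm z'$ be the sequences with $f=0$ and $f'=0$, when they exist. Note that $f(j)$ is the distance from the first $a-1$ symbols of $x\del{j}$ to $x'_{[a-1]}$, and that the other symbols do not depend on $j$. So $f(j)=d_{\text H}(x\del{j},\bm z)$ if $\bm z$ exists, and similarly for $f'$.

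If $\mu\geq2$, the only possible near pair is $(\bm z,\bm z')$, at distance $2$.

Let $\mu=1$. If $\bm z$ or $\bm z'$ does not exist, there are at most two near pairs, each at distance $2$, so $\nu\leq4$. Otherwise $(\bm z,\bm z')$ contributes $q$ sequences, including $\bm z$ and $\bm z'$. There are at most four other near pairs. Each contributes two sequences, one of which is $\bm z$ or $\bm z'$.

Let $\mu=0$. If $\bm z$ or $\bm z'$ does not exist, then $\nu=O(1)$. Otherwise $\bm z=\bm z'$, and the near pairs with $f=0$ or $f'=0$ contribute only elements of $\BS_1(\bm z)$. At most four near pairs have $f=f'=1$. Each of them contributes $\bm z$ and one other sequence.
\end{IEEEproof}

\section{Proof of the theorems}

\subsection{Lower bounds in Theorems \ref{thm-sharp} and \ref{thm-general}}

Let $D=t+2s$, or let $q=2$ and $D=2k-1$. These values agree when $t=1$. Suppose an affine code has redundancy $r<2\sqrt{Dn}-3D$. Lemma \ref{lem-window}, with $J=[n]$ and $\kappa=D$, gives an interval $I$ with
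$$\dim H(I)\leq D-1<\dim\C_0(I).$$
Take $\bm y$ and $M$ from 2) of Lemma \ref{lem-self}, and apply Lemma \ref{lem-lift} with some $\bm u\neq\bm0$. We obtain distinct codewords that agree outside $I$ and have at most $2s$ mismatched pairs in $M$. Extend $M$ by the pairs $(i,i)$ with $i\notin I$. By Observation 1, their error balls meet. Hence $\rho_q(n;t,s)\geq2\sqrt{Dn}-3D$.

For the bound $\frac13\sqrt{kn}$, take $D=t+2s\geq k$. If $D\leq n/9$, the bound just proved is at least $\sqrt{Dn}$. If $D>n/9$, note that sequences at Hamming distance at most $D$ have intersecting balls. The Singleton bound then gives $\rho_q(n;t,s)\geq\min\{D,n\}\geq\frac13\sqrt{kn}$.

\subsection{Upper bound in Theorem \ref{thm-sharp}}

Let $D=2k-1$, $G=\lceil\sqrt{n/D}\rceil$ and $K=\lceil\sqrt{G/t}\rceil$. The assumption on $n$ gives $G\geq4t^3\geq\ell+t+1$. Round $n$ up to a multiple of $G$; there are then at most $DG$ blocks. Define an affine code in three steps.
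\begin{itemize}
\item[1)] Require the codewords to be marked, and put a probe on the first $\ell$ positions of every block. These constraints have disjoint supports, so they are consistent.
\item[2)] Impose the checks of Lemma \ref{lem-protect}, with $\pi$ the projection on the first $\ell$ positions.
\item[3)] Using Lemma \ref{lem-GV}, impose $D(G+\ell)+2k+\lambda$ checks that exclude every nonzero difference supported in a set $X$ as in Observation 2 with $|X|\leq D(G+\ell)+2k$.
\end{itemize}

Let $\bm x,\bm x'$ be close codewords. By step 2), they agree on every window. By Lemma \ref{lem-probe}, no shifted piece contains a window, so each has length less than $G+\ell$. There are at most $D$ shifted pieces. Thus $|X|\leq D(G+\ell)+2k$, and step 3) gives $\bm x=\bm x'$.

The redundancy is at most
$$DG+\frac{(t+1)DG}K+2k(K+2)\ell+D(G+\ell)+2k+2\lambda.$$
Since $\ell=O(t^2)$ and $\lambda=O(k\log G)$, this is $2DG+O(kt^{3/2}G^{1/2})=(2+O(\epsilon))\sqrt{Dn}$. Theorem \ref{thm-sharp} is proved.

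\begin{rem}
Sequences of length $n$ at edit distance at most $2k$ are close when $t=k$. So for $k^7=o(n)$, the optimal redundancy of binary affine codes correcting any $k$ insertions, deletions and substitutions is also $(2+o(1))\sqrt{(2k-1)n}$.
\end{rem}

\subsection{Upper bounds in Theorem \ref{thm-general}}

\emph{The general bound.} We may assume $2k\log2t\leq n$, since otherwise the trivial bound $n$ suffices. Let $G$ be the least multiple of $4$ with $G\geq\sqrt{(n/k)\log2t}$. The \emph{levels} are the powers of two $h\in[t]$. Round $n$ up so that $Gh$ divides $n$ for all levels; this changes $n$ by a bounded factor. Cut $[n]$ into \emph{$h$-blocks} of length $Gh$, and these into \emph{$h$-slots} of length $4h$.

We place markers level by level, starting with the largest. In every $h$-block that is not completely covered by earlier markers, choose an uncovered $h$-slot and fix its content to $1^h0^{3h}$. This is possible because an earlier marker either contains a given $h$-slot or is disjoint from it. At most $(4n/G)\log2t$ positions are fixed in total. Let $\bm x,\bm x'$ be close sequences that carry these markers.

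\textbf{Claim 1}: Suppose that $i$ is not a fixed position and $h\leq|\Delta(i)|<2h$ for a level $h$. Then at least $h/2$ events are located in the $h$-block $A$ containing $i$.

\begin{IEEEproof}
Suppose that $m<h/2$ events are located in $A$, and first let $\Delta(i)>0$. As $i$ is not fixed, $A$ contains a marker of level $h$. Let $p$ be the position of its last $1$. For $a,b\in A$, the number
$$\big(b-U'(b)\big)-\big(a-U(a)\big)$$
differs from $b-a-\Delta(i)$ by at most $m$, and it is nondecreasing in $b$. Fix $a\in[p-m,p]$, so that $x_a=1$. The number is at most $2m-h<0$ at $b=p$, and at least $h-m>0$ at $b=p+3h$. By \eqref{eq-rank}, either $a$ is unmatched or it is paired with a position in $[p+1,p+3h]$, where $\bm x'$ is zero. This gives $m+1$ events in $A$, a contradiction.

If $\Delta(i)<0$, exchange the roles of $\bm x$ and $\bm x'$. The mismatched pairs so found have both coordinates in $A$, so they are again located in $A$.
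\end{IEEEproof}

Any two blocks are nested or disjoint. The maximal blocks arising in Claim 1 thus have total length at most $2G\cdot2k$, and $X$ contains at most $4kG+2k$ positions that are not fixed. The difference $\bm x'-\bm x$ is supported on these positions. By Lemma \ref{lem-GV}, $4kG+2k+\lambda$ further checks force it to vanish. Since $\lambda=O(\sqrt{kn})$, the redundancy is $O(\sqrt{kn\log2t})$.

\emph{Two deletions for $q\geq3$.} Here $t=k=2$, and we may assume that $n$ is large. Take an even $G=\sqrt{n/2}+O(1)$ and $K=\lceil\sqrt G\rceil$, and round $n$ up to a multiple of $G$. Require the codewords to be marked. At the first position $p$ of the $m$th block, require $x_{p+1}-x_p=\gamma_m$, where $\gamma_m$ alternates between two distinct nonzero elements of $\F$. Impose the checks of Lemma \ref{lem-protect} for
$$\pi(\bm v)=\Big(v_1,\ v_2,\ \sum_{i=1}^G(-1)^iv_i\Big).$$
Consider an alignment of two codewords with no mismatched pair, and with unmatched positions $a_1<a_2$ in $\bm x$ and $b_1<b_2$ in $\bm x'$. We show that $|X|\leq2G+4$.

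Case 1: $|\Delta|\leq1$ everywhere. Three shifted pieces would require four distinct event locations, with $\Delta$ changing by one at each. The middle piece would then have even offset, which is impossible. So there are at most two shifted pieces. Neither contains the first two positions of a block, since there $x'_p=x_p\neq x_{p+1}=x'_{p+1}$. Hence each has length at most $G$.

Case 2: $|\Delta|=2$ somewhere. By symmetry, let $a_1<a_2<b_1<b_2$. Then
$$x'_i=\begin{cases}x_{i+1},&i\in[a_1,a_2-2]\cup[b_1+1,b_2-1],\\ x_{i+2},&i\in[a_2-1,b_1-1].\end{cases}$$
Every block start $p\in[a_1,b_2-1]$ lies in $[a_2-1,b_1]$, because $x'_p\neq x_{p+1}$. Suppose the starts of blocks $m$ and $m+1$ both lie there. Then $x'_i-x_i=x_{i+2}-x_i$ throughout block $m$, and the alternating sum in $\pi$ telescopes to $\gamma_{m+1}-\gamma_m\neq0$. This contradicts Lemma \ref{lem-protect}. So $[a_1,b_2-1]$ contains at most one block start, and $X\subseteq[a_1,b_2]$ has size at most $2G$.

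Now $2G+4+\lambda$ further checks force $\bm x=\bm x'$. The redundancy is $n/G+2G+O(\sqrt G)=2\sqrt{2n}+O(n^{1/4})$, which matches the lower bound with $t+2s=2$. Theorem \ref{thm-general} is proved.

\subsection{Proof of Theorems \ref{thm-reads} and \ref{thm-reads-s}}

\emph{Upper bounds.} The bounds $O(\log n)$ follow from Lemma \ref{lem-count}, applied to a code whose nonzero differences are rough.

For the other bounds, fix an integer $D\geq1$. Perform steps 1) and 2) of Section IV-B with $t=1$, $k=s+1$, $G=\lceil\sqrt{n/D}\rceil$ and $K=\lceil\sqrt G\rceil$. Each probe now reads $x_{p+1}-x_p=1$. Make all nonzero differences rough. Finally, use $DG+O(\log n)$ checks to exclude the nonzero differences supported on an interval of length at most $DG$ together with $4s$ other positions. The redundancy is $2\sqrt{Dn}+O(n^{1/4})$.

Let $\bm x\neq\bm x'$ be codewords with intersecting balls, and use the notation of Section III-C. Their difference is supported on $[a,b]$ and $4s$ other positions, so $b-a\geq DG$. Thus $[a,b-1]$ contains at least $D$ block starts $p$. For each of them, Lemma \ref{lem-protect} gives $x'_p=x_p\neq x_{p+1}$, that is, $p+1\in T$. Hence $\mu\geq D$.

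By Lemma \ref{lem-count}, the choice $D=2e+1$ gives the upper bound in Theorem \ref{thm-reads-s}. For $s=1$, the choices $D=2$ and $D=1$ give the second and third lines of Theorem \ref{thm-reads}. The upper bound in the first line follows from Theorem \ref{thm-sharp}.

\emph{Lower bounds.} If $\bm z\in\BDS_{1,e}(\bm x,\bm x')$, then $\BS_{s-e}(\bm z)\subseteq\BDS_{1,s}(\bm x,\bm x')$. Therefore
$$\rho_q(n;1,s;N)\geq\rho_q(n;1,e)\quad\text{for }N\leq V_{s-e},$$
and Theorem \ref{thm-sharp} completes the proof of Theorem \ref{thm-reads-s}.

For $s=1$, every near pair contributes at least two sequences. So $N=2$ is equivalent to $N=1$, which settles the first line of Theorem \ref{thm-reads}. The remaining two lower bounds follow from the next claim, whose threshold is $2\sqrt{Dn}-O(1)$ whenever $r=O(\sqrt n)$.

\textbf{Claim 2}: Let $D\in\{1,2\}$, and let $\C$ be an affine code of redundancy $r$, where $n>2r+4$ and
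$$r<2\sqrt{D(n-2r-4)}-2D-6.$$
Then two distinct codewords satisfy $|\BDS_{1,1}(\bm x,\bm x')|\geq V_1+4$ if $D=1$, and $|\BDS_{1,1}(\bm x,\bm x')|\geq q+4$ if $D=2$.

\begin{IEEEproof}
Apply Lemma \ref{lem-window} with $J=[r+3,n-r-2]$ and $\kappa=6$. By 1) of Lemma \ref{lem-self}, some $\bm y\in\C$ changes symbol at most $D-1$ times in the resulting interval $I$. Apply Lemma \ref{lem-lift} to the pairs $(i+1,i)$ in $I\times I$. It gives a space $L$ of dimension at least $5$. If $\bm y$ changes symbol between positions $c,c+1\in I$, pass to the subspace of $L$ with $u_c=u_{c+1}=0$. The dimension is still at least $3$, so we can choose $\bm u$ of weight at least $3$.

Let $\bm x,\bm x'$ be the resulting codewords, and let $\alpha$ and $\beta\geq\alpha+2$ be the first and last positions where they differ. Then $x_{i+1}=x'_i$ for all $i\in[\alpha,\beta-1]$ other than $c$, and $c\notin\{\alpha,\beta-1\}$.

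By \eqref{eq-dual}, $\C_0([r+2])$ has dimension at least $2$, so it contains a vector that is not constant on $[r+2]$. Adding this vector to both codewords if necessary, we may assume that $\bm x$ is not constant on $[\alpha]$. In the same way, we may assume that $\bm x'$ is not constant on $[\beta,n]$.

Let $\bm z=x\del{\alpha}$ and $\bm z'=x'\del{\beta}$. They agree except possibly at position $c$. Delete instead a symbol from the run of $\bm x$ just before, or just after, the run containing $\alpha$. This gives sequences $\bm z_1,\bm z_2$, each differing from $\bm z$ in one position. That position is less than $\alpha$ for $\bm z_1$. It equals $\alpha$ for $\bm z_2$, since $x_{\alpha+1}=x'_\alpha\neq x_\alpha$. Likewise, $\bm x'$ has subsequences $\bm z'_1,\bm z'_2$ that differ from $\bm z'$ only at position $\beta-1$ and only at some position $\geq\beta$, respectively. These four positions are distinct.

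If $\bm z=\bm z'$, which always holds for $D=1$, both error balls contain $\BS_1(\bm z)$. They also contain the four sequences $\bm z_i+\bm z'_j-\bm z$, which are at distance $2$ from $\bm z$. This gives $V_1+4\geq q+4$ common outputs.

If $\bm z\neq\bm z'$, then $\alpha<c<\beta-1$. Both error balls contain the $q$ sequences that agree with $\bm z$ outside $c$. They also contain $\bm z_i+\bm z'-\bm z$ and $\bm z'_i+\bm z-\bm z'$ for $i=1,2$. Outside $c$, these four sequences differ from $\bm z$ in four different positions. This gives $q+4$ common outputs.
\end{IEEEproof}

\begin{rem}
A weaker square-root bound needs no field structure. Let $\Gamma$ be an abelian group in which any $d$ elements have a nonempty zero-sum subsequence, and let $\phi_i$ be arbitrary maps from an alphabet containing $0,1$ to $\Gamma$. If a nonempty code $\{\bm x:\sum_i\phi_i(x_i)=\gamma\}$ corrects one deletion, then $n<d(d+1)$.

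Otherwise, take $d$ disjoint intervals of length $d+1$. On each, the difference between the checksums of $\bm w0$ and $0\bm w$ is a subset sum indexed by $\bm w\in\{0,1\}^d$, so it vanishes for some $\bm w\neq\bm0$. Using the zero-sum property again, we can overwrite a codeword by these patterns $\bm w0$ on a nonempty set of intervals without changing its checksum. Replacing one pattern by $0\bm w$ gives a confusable codeword.

For $\Gamma=\mathbb Z_m^r$ with $m$ a prime power, one may take $d=r(m-1)+1$ \cite{Olson}. So $r$ checksums modulo $m$ cannot correct a deletion unless $r(m-1)>\sqrt n-2$.
\end{rem}

\section{Conclusions and future work}

We determined the leading term of the optimal redundancy of affine codes for $t\geq1$ deletions and $s$ substitutions when $q=2$ or $t=1$, in the range $t^6(t+s)=o(n)$. For one deletion and one substitution, a constant number of reads lowers the redundancy from about $2\sqrt{3n}$ to about $2\sqrt n$. No further gain in the leading term is possible until $(q-1)(n-1)+6$ reads are available. Thus the constant-read codes of logarithmic redundancy sought in \cite{SCQ25} can never be affine.

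Three gaps remain. First, for $q\geq3$ and fixed $t\geq2$ and $s$, our bounds on the leading constant differ by a factor less than $\sqrt2$, except for $(t,s)=(2,0)$, where they meet. Second, outside the range of Theorem \ref{thm-sharp} they differ by a factor $O(\sqrt{\log2t})$, and our upper bound is trivial when $t$ is proportional to $n$. Third, for $s\geq2$, Theorem \ref{thm-reads-s} locates the intermediate thresholds in $N$ only up to constant factors. The checks of Lemma \ref{lem-GV} are also chosen at random, and it would be useful to replace them by structured checks with a fast decoder.

\end{document}
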